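\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Sup}{\mathsf{Sup}}
\newcommand{\LimInf}{\mathsf{LimInf}}
\newcommand{\LimSup}{\mathsf{LimSup}}
\newcommand{\ProgInf}{\mathsf{ProgInf}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Subject}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title[Persistence and Response of Quantitative Properties]{Persistence and Response of Quantitative Properties: A Strict Hierarchy over Pareto Domains}
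\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boolean persistence properties have two descriptions: they are the countable unions of safety properties, and they are the properties that require almost all prefixes to be good.
Boker, Henzinger, Mazzocchi, and Sara\c{c} lifted the safety-progress hierarchy to properties with values in a complete lattice.
They conjectured that the two descriptions still agree, that is, that every countable supremum of safety properties is a $\LimInf$-property.
We refute this conjecture for every alphabet with at least two letters.

First, we prove lower bounds over Pareto domains, whose values are arbitrary downward-closed sets of vectors.
For $k\geq2$ real-valued objectives, we construct a countable supremum of safety properties that is the maximum of $k$ $\LimInf$-properties, but not of fewer.
Thus the conjecture fails in dimension two, and the number of terms yields a strict hierarchy that has no boolean counterpart.
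For countably many objectives, even two-valued ones, some countable supremum of safety properties is not any finite $\min$-$\max$ combination of $\LimInf$- and $\LimSup$-properties.

Second, we prove the conjecture over all totally-ordered domains and all countable domains.
For Pareto domains with countably many objectives, each ranging over a Borel set of at least two reals, we find the exact boundary: the conjecture holds iff there are finitely many objectives and at most one of them has an uncountable range.
\end{abstract}

\maketitle

\section{Introduction}

\Subject{Boolean persistence and response}
The safety-progress hierarchy classifies properties of infinite traces by the way they are built from sets of finite traces~\cite{CMP93}.
Suppose that some finite traces are marked as good.
A \emph{safety} property asks that all prefixes be good, a \emph{persistence} property that all but finitely many be good, and a \emph{response} property that infinitely many be good.
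These classes also have topological descriptions.
The persistence properties are the countable unions of safety properties, and the response properties are the countable intersections of co-safety properties~\cite{Lan69,CMP93}.

The agreement between the two descriptions is what makes the second level of the hierarchy robust.
For instance, it implies that a conjunction of response properties is again a response property.
The usual construction waits for a good prefix of each conjunct in turn and signals whenever it completes a round~\cite{Cho74}.

\Subject{Quantitative persistence and response}
A quantitative property maps infinite traces to a complete lattice.
Henzinger, Mazzocchi, and Sara\c{c}~\cite{HMS23}, and with Boker~\cite{BHMS25}, extended the hierarchy to this setting.
A finite trace now receives a value instead of a mark.
Safety properties are obtained by taking the infimum of these values along a trace, while persistence and response become the $\LimInf$- and $\LimSup$-properties.
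Every $\LimInf$-property is a countable supremum of safety properties.
The converse is conjectured in~\cite[Sec.~4.2]{BHMS25} as the missing step in the generalization of the hierarchy.
Its dual states that every countable infimum of co-safety properties is a $\LimSup$-property.

The conjecture places no bound on computational resources.
It can be read as a statement about monitors in the sense of~\cite{HS21}: an observer with unlimited memory announces a value after each observation, and its announcements must be correct in the limit.

\Subject{Example}
Consider a server that in each step serves client $a$, serves client $b$, or idles.
Map each trace to the set of all pairs $(x,y)\in[0,1]^2$ such that
\begin{quote}
the share of steps so far given to $a$ is at least $x$ infinitely often, and\\
the share of steps so far given to $b$ is at least $y$ infinitely often.
\end{quote}
This set is downward closed, so it is a value in the \emph{Pareto domain} of dimension two.
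The property is the minimum of two $\LimSup$-properties, one for each client.

For a fixed pair $(x,y)$, the construction above merges the two conditions into one.
However, it is not monotone in $(x,y)$: a demanding pair may complete a round at a moment when a more modest pair does not.
The set of pairs that signal at a given moment is therefore not downward closed.
We prove that no other construction avoids this problem.
The property is not a $\LimSup$-property, and with $k$ clients one needs $k$ of them.

\Subject{Contributions and overview}
First, we prove lower bounds over Pareto domains (Section~\ref{sec:lower}).
The main result, Theorem~\ref{thm:main}, shows that every conjunctive normal form of the $k$-client property has at least $k$ clauses.
This holds even if each clause may contain any finite number of arbitrary $\LimInf$- and $\LimSup$-properties.
By duality, the conjecture fails in dimension two, and $\LimInf$-properties are not closed under $\max$.
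In infinite dimension, some countable supremum of safety properties is not a finite $\min$-$\max$ combination of $\LimInf$- and $\LimSup$-properties at all.
Pareto domains are lattices of sets under union and intersection, so these failures occur in completely distributive lattices.

Second, we show how much of the conjecture survives (Section~\ref{sec:upper}).
It holds over every totally-ordered domain, and more generally over every complete sublattice of a countable product of such domains.
It also holds over every countable domain.
Together with the lower bound, this classifies the Pareto domains whose objectives range over Borel sets of reals (Theorem~\ref{thm:class}).

Finally, we show that without distributivity, the maximum of one safety property and one constant can already violate the conjecture (Section~\ref{sec:nondist}).
We also give a prefix-independent value function that, in place of $\LimInf$, captures the countable suprema of safety properties over every domain (Section~\ref{sec:repair}).
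Table~\ref{tbl} summarizes the results.

\Subject{Related Work}
The source of the conjecture proves one inequality: it constructs a $\LimInf$-property that bounds a given countable supremum from above~\cite[Prop.~4.16]{BHMS25}.
The closest result is due to Elekes, Flesch, Kiss, Nagy, Po\'or, and Predtetchinski~\cite[Thm.~2.1]{EFK22}.
They show that a real-valued function on infinite words is a limit superior of values of prefixes iff it is the pointwise limit of a nonincreasing sequence of lower semicontinuous functions.
Up to duality, this is the conjecture for real values, and we do not claim that case.
Their proof rounds values to dyadic grids.
Rounding is not available in an arbitrary total order, such as the Pareto domain of dimension one, which records whether a bound is attained.
We know of no earlier counterexample to the conjecture.

Several classes of quantitative automata are known not to be closed under $\min$~\cite{CDH10}.
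Those results concern finite-state devices, whereas our lower bounds apply to all functions on finite traces.

Two of our tools are adapted from elsewhere.
Lemma~\ref{lem:lock} is a variant of the locking-sequence argument of Blum and Blum~\cite{BB75}.
The constructions of Section~\ref{sec:upper} are in the spirit of the expansionary stages and true stages of computability theory~\cite{Soa87}.

\begin{table}[t]\centering\small
\begin{tabular}{lll}
\toprule
Value domain & The conjecture & Reference\\
\midrule
Totally ordered & holds & Theorem~\ref{thm:chains}\\
Countable & holds & Theorem~\ref{thm:countable}\\
$\Down([0,1]\times\QQ^k)$, $k$ finite & holds & Theorem~\ref{thm:class}\\
\midrule
$\Down([0,1]^k)$, $k\geq2$ & fails; some suprema need $k$ terms & Corollary~\ref{cor:main}\\
$\Down(\{0,1\}^\NN)$ & fails; no finite number of terms suffices & Theorem~\ref{thm:class}\\
Convex subsets of $\RR^2$ & fails for two safety properties & Proposition~\ref{prop:convex}\\
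A union of two chains & fails for two safety properties & Proposition~\ref{prop:width}\\
\bottomrule
\end{tabular}
\medskip
\caption{The status of the conjecture for alphabets with at least two letters. Here $\Down(P)$ is the lattice of downward-closed subsets of $P$, and a term is a finite minimum of $\LimInf$- and $\LimSup$-properties.}\label{tbl}
\end{table}

\section{Quantitative Properties and Pareto Domains}\label{sec:prelim}

We use the terminology of~\cite{BHMS25}.
Throughout, $\Sigma$ is a finite alphabet with at least two letters.
We write $u\preceq t$ if $u$ is a prefix of $t$, and $u\prec t$ if it is a proper prefix.
When an infinite word $w$ is fixed, $u_n$ is its prefix of length $n$.
``Almost all'' means all but finitely many.

A \emph{value domain} $\DD$ is a complete lattice with $\bot\neq\top$.
Finite meets and joins are written $\min$ and $\max$.
A \emph{chain} is a totally-ordered set.
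A \emph{property} is a function $\varPhi:\Sigma^\omega\to\DD$, and a \emph{finitary property} is a function $\pi:\Sigma^*\to\DD$.
Operations on properties are pointwise.
For a value function $\Val:\DD^\omega\to\DD$, the property $(\pi,\Val)$ maps $w$ to $\Val(\pi(u_0)\pi(u_1)\cdots)$, and is called a \emph{$\Val$-property}.
We use the value functions $\Inf$ and $\Sup$, as well as
\[
\LimInf(x)=\sup_{N}\inf_{n\geq N}x_n
\qquad\text{and}\qquad
\LimSup(x)=\inf_{N}\sup_{n\geq N}x_n .
\]
The safety properties are exactly the $\Inf$-properties, and the co-safety properties are exactly the $\Sup$-properties~\cite[Sec.~4.1]{BHMS25}.
The reader may take this as their definition.
We may always assume that the finitary property of an $\Inf$-property is nonincreasing, by replacing $\pi(u)$ with $\min_{t\preceq u}\pi(t)$.
In particular, every safety property is a $\LimInf$-property.

We say that \emph{the conjecture holds over $\DD$} if every countable supremum of safety properties $\Sigma^\omega\to\DD$ is a $\LimInf$-property.
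To measure how badly it can fail, we use the analog of the top class of the boolean hierarchy.

\begin{defi}[Terms, clauses, and reactivity]
A \emph{term} is a minimum, and a \emph{clause} is a maximum, of finitely many $\LimInf$- and $\LimSup$-properties.
A \emph{reactivity property} is obtained from $\LimInf$- and $\LimSup$-properties by finitely many applications of $\min$ and $\max$.
\end{defi}

Over a distributive domain, every reactivity property is a finite maximum of terms, and also a finite minimum of clauses.

For a nonempty poset $P$, let $\Down(P)$ be the set of all downward-closed subsets of $P$, ordered by inclusion.
Its infima are intersections and its suprema are unions.
Hence, for every point $q\in P$,
\begin{align*}
q\in(\pi,\LimInf)(w) &\iff q\in\pi(u)\text{ for almost all }u\prec w,\\
q\in(\pi,\LimSup)(w) &\iff q\in\pi(u)\text{ for infinitely many }u\prec w.
\end{align*}
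We call $\Down(P)$ a \emph{Pareto domain} if $P=\prod_{j\in J}C_j$ is ordered coordinatewise, where $J$ is a nonempty countable set of \emph{objectives} and $C_j\subseteq\RR$.

\section{Lower Bounds over Pareto Domains}\label{sec:lower}

The counterexamples are easier to describe in the dual form of the conjecture.
We therefore work with infima of co-safety properties and dualize at the end.

\subsection{Recurrent Thresholds}

All we need from the server of the introduction is that each share can be raised to a prescribed level, and lowered again, without raising the others.

\begin{defi}[Steerable family]\label{def:steer}
A nonempty countable family $(f_j)_{j\in J}$ of functions $\Sigma^*\to[0,1]$ is \emph{steerable} if every $f_j$ maps the empty word to $0$, and for all $u\in\Sigma^*$, $j\in J$, and $0<x<y<1$, there is $v\in\Sigma^*$ such that:
\begin{enumerate}
\item[(S1)] whenever $u\prec t\preceq uv$, we have $f_j(t)\leq\max(f_j(u),y)$ and $f_i(t)\leq f_i(u)$ for all $i\neq j$;
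\item[(S2)] $f_j(t)\geq x$ for some $t$ with $u\prec t\preceq uv$;
\item[(S3)] $f_j(uv)<x$.
\end{enumerate}
\end{defi}

\begin{exa}\label{ex:freq}
Let $\Sigma=\{a_0,\ldots,a_k\}$ and $J=\{1,\ldots,k\}$.
For nonempty $u$, let $f_j(u)$ be the fraction of its letters that equal $a_j$.
To obtain $v$, append copies of $a_0$ until $f_j<x$ and the length exceeds $1/(y-x)$.
Then append copies of $a_j$ until $f_j\geq x$ for the first time.
Each of them increases $f_j$ by less than $y-x$, so $f_j$ stays below $y$.
Finally, append copies of $a_0$ until $f_j<x$.
No other frequency increases, so the family is steerable.
\end{exa}

Two letters are enough, even for infinitely many objectives.

\begin{exa}\label{ex:code}
Let $a,b\in\Sigma$ be distinct, and let $J$ be any nonempty countable set.
Fix a sequence $(j_n,r_n)_{n\geq1}$ in which every element of $J\times(\QQ\cap(0,1))$ occurs infinitely often.
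Let $f_j(u)=r_n$ if $j=j_n$ and $u$ ends with a maximal block of $n\geq1$ letters $a$ followed by one $b$.
Let $f_j(u)=0$ otherwise.
If $u$ ends with exactly $n_0\geq0$ letters $a$, choose $n>n_0$ with $j_n=j$ and $x<r_n<y$.
Then $v=a^{n-n_0}ba$ satisfies (S1)--(S3).
\end{exa}

The \emph{recurrence property} of a family $(f_j)_{j\in J}$ is the property $\varPsi:\Sigma^\omega\to\Down([0,1]^J)$ given by
\[
\varPsi(w)=\{q\in[0,1]^J \mid \text{for every $j\in J$, $f_j(u)\geq q_j$ for infinitely many }u\prec w\}.
\]
With $H_j(u)=\{q\mid q_j\leq f_j(u)\}$, we have
\[
\varPsi(w)=\bigcap_{j\in J}(H_j,\LimSup)(w)=\bigcap_{j\in J}\ \bigcap_{N\in\NN}\ \bigcup_{n\geq N}H_j(u_n).
\]
Thus $\varPsi$ is an infimum of $|J|$ $\LimSup$-properties, and it is a countable infimum of co-safety properties.

\subsection{The Number of Clauses}

We show that the representation with one clause per objective is optimal.

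\begin{thm}\label{thm:main}
Let $\varPsi$ be the recurrence property of a steerable family $(f_j)_{j\in J}$.
If $\varPsi$ is the minimum of $m\geq1$ clauses, then $m\geq|J|$.
\end{thm}

The idea is as follows.
If an objective is kept below some ceiling, then a finite prefix forces one of the clauses to stop reporting that ceiling.
We say that the objective locks the clause.
With more objectives than clauses, two objectives lock the same clause.
One of them can then reach a new peak while the other prevents the clause from reporting it.
By taking turns, they produce a vector that belongs to $\varPsi$ but not to this clause.

For the proof, suppose that $\varPsi$ is the minimum of $m<|J|$ clauses.
A finite union of $\LimSup$-properties over $\Down([0,1]^J)$ is a $\LimSup$-property, by taking the union of the finitary properties.
So there are finitary properties $\alpha_r$ and finite sets $B_r$ of finitary properties such that
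\begin{equation}\label{eq:cnf}
\varPsi(w)=\bigcap_{r=1}^m\Big((\alpha_r,\LimSup)(w)\cup\bigcup_{\beta\in B_r}(\beta,\LimInf)(w)\Big)
\qquad\text{for all }w\in\Sigma^\omega.
\end{equation}
Choose $k=m+1$ objectives and name them $1,\ldots,k$.
Let $xe_j$ be the vector with entry $x$ at $j$ and $0$ elsewhere.

A \emph{ceiling} is a vector $h\in(0,1)^k$.
A finite word $u$ is \emph{below} $h$ if $f_j(u)<h_j$ for all $j\leq k$.
We write $u\preceq_h t$ if $u\preceq t$ and all words between $u$ and $t$, both included, are below $h$.
By (S1) and (S2), applied with $y<h_j$, every word $u$ below $h$ has a proper extension $t$ with $u\preceq_h t$.

\begin{lem}\label{lem:lock}
Let $u$ be below a ceiling $h$, and let $j\leq k$.
There are a clause $r\leq m$ and a word $u'$ with $u\preceq_h u'$ such that:
\begin{enumerate}
\item[(L1)] $h_je_j\notin\alpha_r(t)$ whenever $u'\preceq_h t$;
\item[(L2)] for every $\beta\in B_r$, there is $t$ with $u\preceq t\preceq u'$ and $h_je_j\notin\beta(t)$.
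\end{enumerate}
\end{lem}
\begin{proof}
Suppose not, and let $q=h_je_j$.
We extend $u$ in infinitely many steps, staying below $h$ and treating the clauses cyclically.
Let $u'$ be the current word and $r$ the current clause.
If (L2) holds for $r$ and $u'$, then (L1) fails, and we move to a word $t$ with $u'\preceq_h t$ and $q\in\alpha_r(t)$.
In either case, we finish the step by moving to a proper extension that stays below $h$.
Let $w$ be the limit of these words.

Fix a clause $r$.
If (L2) holds for $r$ at some step, it holds at all later steps.
Then $q\in\alpha_r(t)$ for infinitely many $t\prec w$.
If (L2) never holds for $r$, then, as $B_r$ is finite, some $\beta\in B_r$ satisfies $q\in\beta(t)$ for all $t$ with $u\preceq t\prec w$.
In both cases $q$ belongs to the $r$th clause on $w$.
Hence $q\in\varPsi(w)$ by~\eqref{eq:cnf}.
But $f_j(t)<h_j=q_j$ for almost all $t\prec w$, a contradiction.
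\end{proof}

Next, we choose the ceilings so that a set that omits a ceiling also omits slightly smaller values.
Call $X$ an \emph{output} if it is a value of some $\alpha_r$ or of some $\beta\in B_r$.
For an output $X$ and $j\leq k$, let
\[
c_j(X)=\sup\big(\{0\}\cup\{y\mid ye_j\in X\}\big).
\]
Call $x\in(0,1)$ \emph{generic} if it differs from all numbers $c_j(X)$.
Since $\Sigma^*$ is countable, there are countably many outputs, so every nonempty open subinterval of $(0,1)$ contains generic numbers.
Since outputs are downward closed, we have:
\begin{enumerate}
\item[(G1)] if $x$ is generic and $xe_j\notin X$, then $c_j(X)<x$;
\item[(G2)] if $p\in[0,1]^J$ and $p_j>c_j(X)$, then $p\notin X$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct a word $w$ and a vector $p$ that contradict~\eqref{eq:cnf}.
The construction maintains a ceiling $h$ with generic entries, a finite word $u$ below $h$, a \emph{floor} $\ell_j\in[0,h_j)$ for every $j\leq k$, and a first-in first-out queue of objectives for every clause.
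To \emph{lock} $j$ means to apply Lemma~\ref{lem:lock}, to replace $u$ by $u'$, and to append $j$ to the queue of the clause $r$ that the lemma provides.

Initially, $u$ is empty, $h$ is any ceiling with generic entries, and all floors are $0$.
We lock $1,\ldots,k$ in turn.
Then we repeat the following round forever.
At the start of each round, every objective $j\leq k$ is in exactly one queue.
\begin{enumerate}
\item
As $k>m$, some clause $r$ has at least two objectives in its queue.
Remove the first one, and call it $j$.
\item
Consider the finitely many outputs $\alpha_r(t)$ and $\beta(t)$, for $t\preceq u$ and $\beta\in B_r$, that do not contain $h_je_j$.
Increase $\ell_j$ so that it exceeds $c_j(X)$ for each of these outputs $X$ but remains less than $h_j$.
This is possible by (G1).
\item
For $i=1,\ldots,k$ in turn, choose a generic $g_i\in(\ell_i,h_i)$.
Extend $u$ by the word that Definition~\ref{def:steer} provides for $i$, $x=g_i$, and some $y\in(g_i,h_i)$.
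\item
Set $h_j$ to $g_j$, and lock $j$.
\end{enumerate}
By (S1), the word stays below $h$ during step 3.
By (S2), each $f_i$ is at least $g_i$ on some new prefix.
By (S3) and (S1), we have $f_j(u)<g_j$ at the end of step 3, so $u$ is below the new ceiling in step 4.

The word grows in every round; let $w$ be its limit.
Floors never decrease, ceilings never increase, and $\ell_j<h_j$ at all times.
Moreover, $\ell_j$ and $h_j$ change only in rounds that remove $j$.
In particular, at every moment of the construction, $u\preceq_h t$ holds for all $t$ with $u\preceq t\prec w$.
For $j\leq k$, let $p_j$ be the supremum of the values taken by $\ell_j$.
Then $p_j$ is at most every value taken by $h_j$.
For all other $j\in J$, let $p_j=0$.

We first show that $p\in\varPsi(w)$.
The coordinates with $p_j=0$ impose no condition.
Let $j\leq k$.
If $j$ is removed infinitely often, then each round that removes it creates a prefix on which $f_j\geq g_j$.
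Here $g_j\geq p_j$, because $g_j$ becomes the new value of $h_j$.
If $j$ is removed finitely often, then eventually $\ell_j=p_j$, and every later round creates a prefix on which $f_j\geq g_j>p_j$.
So $p\in\varPsi(w)$.

Now fix a clause $r$ that is chosen in step 1 infinitely often.
Every objective that enters its queue is eventually removed from it.
Furthermore, once this queue is nonempty it never becomes empty, because step 1 only removes from queues with at least two elements.

We claim that $p\notin\alpha_r(t)$ for almost all $t\prec w$.
Let $t$ be a prefix created in a round that starts with the queue of $r$ nonempty.
After step 1 of this round, the queue still contains some objective $i$.
It was put there by an earlier lock, and $h_i$ has not changed since.
So $h_ie_i\notin\alpha_r(t)$ by (L1).
Consider the next round that removes $i$.
At its step 2, the value $h_i$ is still the same and $t\preceq u$.
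This step therefore makes $\ell_i>c_i(\alpha_r(t))$.
Hence $p_i>c_i(\alpha_r(t))$, and $p\notin\alpha_r(t)$ by (G2).

Finally, let $\beta\in B_r$.
Infinitely many locks append an objective $i$ to the queue of $r$.
For each of them, (L2) gives a prefix $t$ with $h_ie_i\notin\beta(t)$, and $t$ extends the word at which that lock started.
As before, the next round that removes $i$ ensures $p\notin\beta(t)$.
The lengths of these prefixes are unbounded, so $p\notin(\beta,\LimInf)(w)$.

Thus $p$ does not belong to the $r$th clause on $w$, although $p\in\varPsi(w)$.
This contradicts~\eqref{eq:cnf}.
\end{proof}

For two objectives and Example~\ref{ex:freq}, the theorem says that the property from the introduction is not a $\LimSup$-property.
We now return to the original form of the conjecture.

\begin{cor}\label{cor:main}
The following statements hold.
\begin{enumerate}
\item
For every $k\geq2$, some countable supremum of safety properties over $\Down([0,1]^k)$ is a maximum of $k$ $\LimInf$-properties, but not a maximum of fewer than $k$ terms.
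In particular, the conjecture fails over $\Down([0,1]^2)$, and the $\LimInf$-properties over this domain are not closed under $\max$.
\item
Some countable supremum of safety properties over $\Down([0,1]^\NN)$ is not a reactivity property.
\end{enumerate}
\end{cor}
\begin{proof}
Let $\mathbf 1$ be the all-ones vector.
The map $\theta(X)=\{q\mid\mathbf 1-q\notin X\}$ is an order-reversing involution of $\Down([0,1]^J)$.
It exchanges infima with suprema, and hence $\Inf$ with $\Sup$, $\LimInf$ with $\LimSup$, and terms with clauses.
Let $\varPsi$ be the recurrence property of Example~\ref{ex:code}, with $|J|=k$ or $J=\NN$.
By Theorem~\ref{thm:main}, the property $\theta\circ\varPsi$ is as required.
\end{proof}

The lower bounds carry over to every larger poset.

\begin{lem}\label{lem:transfer}
Let $Q$ be a nonempty subposet of $P$.
If some countable supremum of safety properties over $\Down(Q)$ is not a maximum of at most $m$ terms, then the same is true over $\Down(P)$.
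If some such supremum over $\Down(Q)$ is not a reactivity property, then the same is true over $\Down(P)$.
\end{lem}
\begin{proof}
Let $\varPhi=\sup_i(\pi_i,\Inf)$ over $\Down(Q)$.
Let $\pi_i'(u)$ be the downward closure of $\pi_i(u)$ in $P$, and let $\varPhi'=\sup_i(\pi'_i,\Inf)$.
The map $X\mapsto X\cap Q$ preserves all unions and intersections and sends $\pi_i'$ to $\pi_i$.
It therefore sends $\varPhi'$ to $\varPhi$, and every expression for $\varPhi'$ to an expression of the same shape for $\varPhi$.
\end{proof}

\section{Domains over Which the Conjecture Holds}\label{sec:upper}

We now show that dimension two is the first in which the conjecture can fail.
We also show that every counterexample needs an uncountable domain.

\subsection{Totally-Ordered Domains}

Given safety properties $\varPhi_0,\varPhi_1,\ldots$, a monitor has to announce their current upper bounds at well-chosen moments.
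If it returns to some $\varPhi_i$ infinitely often, its limit inferior drops to the value of $\varPhi_i$.
If it leaves each $\varPhi_i$ too early, it may only ever announce bounds that are too large.
Our monitor returns to $\varPhi_i$ only on evidence that later properties are no larger than its last announcement for $\varPhi_i$.
The parameter $j$ below is needed only for products of chains.

\begin{lem}\label{lem:chain}
Let $C$ be a complete chain, let $\varPhi_i=(\pi_i,\Inf)$ for $i\in\NN$ be properties over $C$, and let $j\in\NN$.
There is a finitary property $\sigma$ such that, for every $w\in\Sigma^\omega$:
\begin{enumerate}
\item $\sigma(u)\geq\varPhi_i(w)$ for all $i\leq j$ and all $u\prec w$;
\item for every $i$, we have $\sigma(u)\geq\varPhi_i(w)$ for almost all $u\prec w$;
\item $(\sigma,\LimInf)(w)\leq\sup_i\varPhi_i(w)$.
\end{enumerate}
\end{lem}
\begin{proof}
Assume that every $\pi_i$ is nonincreasing, and fix $w$.
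Let
\[
x_i(n)=\max_{i'\leq i}\pi_{i'}(u_n),\qquad x_i=\inf_n x_i(n),\qquad x=\sup_i x_i .
\]
Then $x_i(n)$ is nonincreasing in $n$ and nondecreasing in $i$.
Clearly $x_i\geq\max_{i'\leq i}\varPhi_{i'}(w)$.
If this inequality were strict, then, as $C$ is a chain, each $\pi_{i'}(u_n)$ with $i'\leq i$ would be less than $x_i$ for large $n$.
This would give $x_i(n)<x_i$, which is impossible.
So equality holds, and $x=\sup_i\varPhi_i(w)$.

For every $i\geq j$, we run a process that emits values.
Process $i$ starts at time $i$ by emitting $x_i(i)$.
After emitting a value $v$ at time $s$, it waits for the first time $n>s$ with
\[
x_s(n)\leq v,
\]
and then it emits $x_i(n)$.
Let $\sigma(u_n)$ be the least of the finitely many values emitted at time $n$, or $\top$ if there is none.
This value depends only on $u_n$, so $\sigma$ is well defined.

Each process $i$ behaves in one of two ways.
\begin{enumerate}
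\item[(A)]
It emits infinitely often, at times $s_0<s_1<\cdots$.
Its values $v_l=x_i(s_l)$ are nonincreasing and have infimum $x_i$.
For all $l\leq l'$, the waiting rule gives $x_{s_{l'}}\leq x_{s_{l'}}(s_{l'+1})\leq v_{l'}\leq v_l$.
Taking the supremum over $l'$ yields $x\leq v_l$.
Hence all its values are at least $x$, and their infimum is $x_i=x$.
\item[(B)]
It emits a last value $v$, at some time $s$.
As $C$ is a chain, $x_s(n)>v$ for all $n>s$.
Hence $v\leq x_s\leq x$.
\end{enumerate}
Process $i$ only emits values that are at least $x_i$.
Since all processes have $i\geq j$, this proves (1).
For (2), the processes $i'\geq i$ only emit values that are at least $x_i$.
Each of the finitely many other processes either stops or only emits values that are at least $x$.
For (3), fix $N$ and consider process $\max(N,j)$.
It emits only at times $n\geq N$, and in both cases the infimum of its values is at most $x$.
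So $\inf_{n\geq N}\sigma(u_n)\leq x$ for every $N$.
\end{proof}

A \emph{complete sublattice} is a subset that is closed under all infima and suprema of the ambient lattice.

\begin{thm}\label{thm:chains}
The conjecture holds over every totally-ordered value domain.
More generally, it holds over every complete sublattice of a product of countably many complete chains.
\end{thm}
\begin{proof}
By repeating coordinates if necessary, let $\DD$ be a complete sublattice of $\prod_{j\in\NN}C_j$.
We denote coordinates by superscripts.
Let $\varPhi=\sup_i\varPhi_i$, where each $\varPhi_i$ is a safety property over $\DD$.
Infima and suprema are computed coordinatewise, so $\varPhi_i^j$ is a safety property over $C_j$ and $\varPhi^j=\sup_i\varPhi_i^j$.
Apply Lemma~\ref{lem:chain} to $(\varPhi_i^j)_{i\in\NN}$ with parameter $j$, and call the result $\sigma_j$.
Define
\[
\pi(u)=\sup\{d\in\DD\mid d^j\leq\sigma_j(u)\text{ for all }j\}.
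\]
Then $\pi(u)^j\leq\sigma_j(u)$, so $(\pi,\LimInf)\leq\varPhi$ by (3).

Conversely, fix $w$ and $i$.
The inequality $\varPhi_i^j(w)\leq\sigma_j(u)$ holds for all $u\prec w$ if $j\geq i$, by (1).
It holds for almost all $u\prec w$ for each of the finitely many $j<i$, by (2).
Hence $\varPhi_i(w)\leq\pi(u)$ for almost all $u\prec w$, and $(\pi,\LimInf)\geq\varPhi$.
\end{proof}

\subsection{Countable Domains}

Over countable domains, the classical boolean argument goes through without any distributivity assumption.

\begin{thm}\label{thm:countable}
Suppose that $\DD$ has a countable subset $E$ such that every element of $\DD$ is a supremum of elements of $E$.
Then the conjecture holds over $\DD$.
In particular, it holds over every countable value domain.
\end{thm}
\begin{proof}
Let $\varPhi=\sup_i(\pi_i,\Inf)$, and enumerate $\NN\times E$ as $(i_n,d_n)_{n\in\NN}$.
An index $n$ is \emph{alive} at $u$ if $\pi_{i_n}(t)\geq d_n$ for all $t\preceq u$.
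It \emph{dies} at $u$ if it is not alive at $u$ but is alive at all proper prefixes of $u$.
Then $\varPhi(w)$ is the supremum of the $d_n$ for which $n$ never dies along $w$.
Let $\iota(u)$ be the minimum of $|u|$ and all indices that die at $u$, and define
\[
\pi(u)=\sup\{d_n\mid n\leq\iota(u)\text{ and $n$ is alive at }u\}.
\]
Fix $w$.
Every index dies at most once, so $\iota(u_N)$ tends to infinity.
If $n$ never dies, then $d_n\leq\pi(u)$ for almost all $u\prec w$.
Thus $(\pi,\LimInf)(w)\geq\varPhi(w)$.

For the other inequality, fix $N$.
If no index dies at time $N$ or later, then $\pi(u_N)\leq\varPhi(w)$.
Otherwise, let $n$ be the least index that dies at some time $N'\geq N$.
Then $\iota(u_{N'})\leq n$, and every index up to $n$ that is alive at $u_{N'}$ never dies.
So $\pi(u_{N'})\leq\varPhi(w)$.
In both cases, $\inf_{N'\geq N}\pi(u_{N'})\leq\varPhi(w)$.
\end{proof}

\subsection{The Classification of Pareto Domains}

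For objectives with Borel ranges, the lower and upper bounds meet.

\begin{thm}\label{thm:class}
Let $P=\prod_{j\in J}C_j$, where $J$ is nonempty and countable, and each $C_j\subseteq\RR$ is a Borel set with at least two elements.
\begin{enumerate}
\item If $J$ is finite and at most one $C_j$ is uncountable, then the conjecture holds over $\Down(P)$.
\item If $k\geq2$ of the sets $C_j$ are uncountable, then some countable supremum of safety properties over $\Down(P)$ is not a maximum of fewer than $k$ terms.
\item If $J$ is infinite, then some countable supremum of safety properties over $\Down(P)$ is not a reactivity property.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Fixing all coordinates but one, we write $P$ as a union of countably many chains $L_n$.
The map $X\mapsto(X\cap L_n)_n$ is injective and preserves all unions and intersections.
It identifies $\Down(P)$ with a complete sublattice of $\prod_n\Down(L_n)$.
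Each $\Down(L_n)$ is a complete chain, so Theorem~\ref{thm:chains} applies.

(2) Every uncountable Borel set of reals contains a nonempty perfect set $K$~\cite[Thm.~13.6]{Kec95}.
For $s\in\{0,1\}^*$, choose closed intervals $I_s$ of length at most $2^{-|s|}$ whose interiors meet $K$, such that $I_{s0},I_{s1}\subseteq I_s$ and $I_{s0}$ lies strictly to the left of $I_{s1}$.
This embeds the lexicographic order on $\{0,1\}^\omega$ into $K$.
Choosing a binary expansion for each real, we embed the order $[0,1]$ into $K$.
Hence $[0,1]^k$ embeds into $P$, and we apply Corollary~\ref{cor:main} and Lemma~\ref{lem:transfer}.

(3) The poset $P$ contains a copy of $\{0,1\}^\NN$, that is, of the subsets of a countably infinite set.
The map $q\mapsto\{(n,r)\in\NN\times\QQ\mid r<q_n\}$ embeds $[0,1]^\NN$ into such a powerset.
We again apply Corollary~\ref{cor:main} and Lemma~\ref{lem:transfer}.
\end{proof}

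In finite dimension, the counterexample depends on recording which boundary points belong to a value.

\begin{rem}
Let $\DD$ consist of the downward-closed subsets of $\RR^k$ that are also topologically closed.
Its suprema are closures of unions.
Map $X\in\DD$ to the family of the values $\sup\{t\mid a+t\mathbf 1\in X\}\in[-\infty,\infty]$, for $a\in\QQ^k$.
This map is injective, since $X$ is the closure of its rational points.
It preserves intersections, since the sets are closed.
It preserves suprema, since $q-\varepsilon\mathbf 1$ lies in a downward-closed set whenever $q$ lies in its closure and $\varepsilon>0$.
By Theorem~\ref{thm:chains}, the conjecture holds over $\DD$.
\end{rem}

\section{Nondistributive Domains}\label{sec:nondist}

Over chains and Pareto domains, the maximum of two safety properties is safe.
A counterexample over such a domain therefore needs infinitely many safety properties.
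Over other domains, one safety property and one constant suffice.
In this section, $\rho:\Sigma^\omega\to[0,1]$ is a fixed continuous injection, obtained for instance by reading letters as even digits in base $2|\Sigma|$.

We start with the convex subsets of the plane, ordered by inclusion.
Here infima are intersections, and suprema are convex hulls of unions.

\begin{prop}\label{prop:convex}
Over the convex subsets of $\RR^2$, there are a constant $H$ and a point $o$ with the following property.
For every $L\subseteq\Sigma^\omega$, there is a safety property $\varPhi$ such that
\[
L=\{w\mid o\in\max(\varPhi(w),H)\}.
\]
If $L$ is not Borel, then $\max(\varPhi,H)$ is neither a $\LimInf$- nor a $\LimSup$-property.
\end{prop}
\begin{proof}
Let $z(w)=(\rho(w),\rho(w)^2)$ and $\pi(u)=\conv\{z(w)\mid u\prec w\text{ and }w\in L\}$, and let $\varPhi=(\pi,\Inf)$.
Along $w$, the sets $\conv\{z(w')\mid u_n\prec w'\}$ contain $z(w)$ and have diameters tending to $0$.
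Hence $\varPhi(w)\subseteq\{z(w)\}$.
No point of a parabola is a convex combination of other points of it.
So $\varPhi(w)=\{z(w)\}$ if $w\in L$, and $\varPhi(w)=\emptyset$ otherwise.
Let $H=\RR\times\{-2\}$ and $o=(0,-1)$.
Then $o\notin H$, while $o\in\conv(H\cup\{z(w)\})$ for every $w$.
This proves the first claim.

Now let $\sigma$ be any finitary property.
An increasing union of convex sets is convex.
Thus $o\in(\sigma,\LimInf)(w)$ iff $o\in\sigma(u)$ for almost all $u\prec w$, which is an $F_\sigma$ condition on $w$.
Similarly, $o\in(\sigma,\LimSup)(w)$ iff for every $N$ there is $M$ with $o\in\conv(\sigma(u_N)\cup\cdots\cup\sigma(u_M))$, which is a $G_\delta$ condition.
Neither can define a non-Borel set.
\end{proof}

The next example shows that ``totally ordered'' in Theorem~\ref{thm:chains} cannot be weakened to ``without three pairwise incomparable values.''

\begin{prop}\label{prop:width}
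There is a value domain that is a union of two chains and over which the maximum of some safety property and some constant is not a $\LimInf$-property.
\end{prop}
\begin{proof}
Order $T=[0,1]\times\{-1,0,1\}$ lexicographically.
This is a complete chain, and its subset $A=[0,1]\times\{-1,0\}$ is closed under suprema.
So $\DD=(A\times\{0\})\cup(T\times\{1\})$ is closed under suprema in the product order on $T\times\{0,1\}$, and is therefore a complete lattice.
Write
\[
a_r=((r,0),0),\qquad c_r=((r,0),1),\qquad b=((0,-1),1).
\]
Let $\pi(u)=a_{M(u)}$, where $M(u)=\max\{\rho(w)\mid u\prec w\}$.
Along $w$, the numbers $M(u_n)$ are nonincreasing and tend to $\rho(w)$.
The greatest lower bound in $\DD$ of the values $\pi(u_n)$ is thus $a_{\rho(w)}$.
Hence $\max((\pi,\Inf),b)$ maps $w$ to $c_{\rho(w)}$.

We claim that if $\LimInf(y_0y_1\cdots)=c_r$, then $y_n=c_r$ for some $n$.
A nondecreasing sequence of elements strictly below $c_r$ is bounded by $a_r$ if it stays in $A\times\{0\}$, and by $((r,-1),1)$ otherwise.
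So $\inf_{n\geq N}y_n=c_r$ for some $N$.
Every element strictly above $c_r$ is at least $((r,1),1)$, so this infimum is attained.

A finitary property representing $w\mapsto c_{\rho(w)}$ would therefore take uncountably many values on the countable set $\Sigma^*$, which is impossible.
\end{proof}

\begin{rem}
Every safety property is a $\LimInf$-property.
So both examples show that the closure of safety under $\max$, stated for all value domains in~\cite[Prop.~3.4]{BHMS25}, needs a hypothesis on the domain.
The proof given there infers $\max(x,y)\not\geq v$ from $x\not\geq v$ and $y\not\geq v$, which can fail when $x$ and $y$ are incomparable.
None of our results uses that proposition.
\end{rem}

\section{A Value Function for Countable Suprema}\label{sec:repair}

The purpose of the conjecture is to describe the countable suprema of safety properties by a single value function.
This can be done over every domain if the tails in the definition of $\LimInf$ are replaced by arithmetic progressions.
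Define
\[
\ProgInf(x)=\sup_{c\geq0,\ d\geq1}\ \inf_{n\geq0}x_{c+dn}.
\]
Restricting to $d=1$ gives $\LimInf$.
Like $\LimInf$, this function is prefix independent, because a tail of a progression is a progression with an infimum at least as large.

\begin{prop}\label{prop:repair}
Over every value domain, a property is a countable supremum of safety properties iff it is a $\ProgInf$-property.
\end{prop}
\begin{proof}
Given $\pi$, let $\pi_{c,d}(u)=\pi(u)$ if $|u|\in c+d\NN$, and $\pi_{c,d}(u)=\top$ otherwise.
Then $(\pi,\ProgInf)=\sup_{c,d}(\pi_{c,d},\Inf)$.

Conversely, let $\varPhi_i=(\pi_i,\Inf)$ for $i\in\NN$, with every $\pi_i$ nonincreasing.
Let $\nu(n)$ be the exponent of $2$ in $n+1$, and let $\pi(u)=\pi_{\nu(|u|)}(u)$.
Along any word $w$, the infimum of $\pi$ over any infinite set of positions with $\nu=i$ is $\varPhi_i(w)$.
The set of all these positions is the progression $2^i-1+2^{i+1}\NN$, so $(\pi,\ProgInf)\geq\varPhi_i$.
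An arbitrary progression $c+d\NN$ contains the set $c+2^{i+1}d\NN$ for $i=\nu(c)$, on which $\nu=i$.
Its infimum is therefore at most $\varPhi_i(w)$.
Hence $(\pi,\ProgInf)=\sup_i\varPhi_i$.
\end{proof}

\section{Conclusions}

The two descriptions of persistence, and dually of response, agree over totally-ordered domains and over countable domains, but not in general.
The boolean construction that merges several response conditions cannot be made monotone in two real thresholds.
Over Pareto domains, the number of conditions gives a strict hierarchy, and in infinite dimension some countable suprema of safety properties lie beyond all of its finite levels.
For objectives with Borel ranges, we determined exactly which Pareto domains satisfy the conjecture.

Our lower bound is tight for the properties that we construct.
We leave open whether, for $k\geq2$, every countable supremum of safety properties over $\Down([0,1]^k)$ is a maximum of $k$ $\LimInf$-properties, or even of finitely many.
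We also leave open an order-theoretic characterization of all value domains over which the conjecture holds.

\end{document}
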